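\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Correlation Robust Optimization\\ with Nested Substitutes and Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the correlation robust model, a decision is evaluated against the worst joint distribution of $n$ binary variables with given marginals. If the variables are all substitutes in the cost, the independent distribution is nearly the worst one. If they are all complements, the comonotone distribution is the worst one. We study costs in which the two relations are nested: the variables are the leaves of a tree, and the lowest common ancestor of two variables determines whether they are substitutes or complements. From the tree and the marginals alone, we construct one distribution that is within a factor $1+(21\ln K\ln(en))^d$ of the worst case for all such nondecreasing costs. Here $d$ counts the levels of complementarity between groups, and $K$ bounds the number of groups joined at such a level. We prove that this factor is optimal up to a constant, for every fixed $d$ and all $K$, even among algorithms that evaluate the cost adaptively $\exp(n^{\Omega(1)})$ times. With no bound on $K$, the approximability of the model at depth $d$ is therefore $\Theta(\log^{2d}n)$. We also obtain guarantees for risk-averse objectives and for welfare maximization.
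\end{abstract}

\section{Introduction}

In many planning problems a decision $x\in C$ is fixed before a random set $S\subseteq V$ of demands, delays or failures is revealed, and a cost $f(x,S)\ge 0$ is then paid. Often the probability $p_i$ of each event $i\in S$ is known and the dependence among the events is not. The correlation robust model, which goes back to Scarf \cite{scarf}, is
\begin{equation}\label{eq:robust}
\min_{x\in C}\ \LP(f(x,\cdot),p),\qquad
\LP(h,p):=\max\{\E[h(S)]:\ \Pr(i\in S)=p_i\ \ \forall i\in V\}.
\end{equation}
The inner problem is a linear program with $2^n$ variables, where $n=|V|$, and its solution may change with $x$.

Agrawal, Ding, Saberi and Ye \cite{adsy} showed that the inner problem can sometimes be replaced by a single distribution. For nondecreasing submodular costs, where all elements are substitutes, the independent distribution loses a factor of at most $e/(e-1)$. They called this loss the \emph{correlation gap}, and also bounded it for costs with suitable cost-sharing schemes. For supermodular costs, where all elements are complements, the comonotone distribution loses nothing. Their set cover example contains both substitutes and complements, and its correlation gap is about $\sqrt n$.

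The correlation gap has since been bounded for further cost-sharing classes and non-binary domains \cite{poc} and for non-monotone submodular functions \cite{cl}. It has become a standard tool in mechanism design and in rounding \cite{yan,cvz}. Exact methods are known for costs with special explicit structure \cite{mn,ab}. Complementarity has also been studied in auctions, for two classes of gross substitutes \cite{sy} and through measures of its degree \cite{mph,ctz}. The guarantees in the latter work deteriorate as the degree grows.

This leaves a basic question. When a cost mixes substitutes and complements and independence fails, what distribution should one plan against, and how much must one know about the cost to find it? We answer the question for costs in which the two relations form a hierarchy, as they do in fault trees and series-parallel systems. We assume no formula for the cost. We assume only that it is nondecreasing and that its second differences have the signs prescribed by a known tree.

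Our results are as follows.
\begin{itemize}
\item \emph{A universal distribution for every hierarchy:} For a hierarchy of depth $d$ and fan-in $K$, defined in Section \ref{sec:class}, we construct a distribution that approximates $\LP(h,p)$ within $1+(21\ln K\ln(en))^d$ for all compatible $h$ at once. This reduces \eqref{eq:robust} to an ordinary stochastic program. For $d=0$ the factor is $e/(e-1)$, and this case already contains all three examples of \cite{adsy}.

\item \emph{A matching lower bound at every depth:} For each fixed $d$, no algorithm with $\exp(n^{c})$ value queries achieves a factor $o((\log n\log K)^d)$, where $c>0$ depends on $d$. In the worst case, therefore, the ability to evaluate the cost is worth only a constant factor over knowledge of the signs.

\item \emph{The need for structure:} For sign patterns that do not come from a tree, every distribution that depends only on the signs and the marginals can lose a factor $\Omega(n^{1/4})$.

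\item \emph{Risk aversion and welfare:} A variant of the distribution serves all convex disutility functions at once. We also obtain a query-free allocation rule for identical valuations with nested complements.
\end{itemize}

Several ingredients are borrowed. The last step of the upper bound is the Poisson clock argument of Calinescu, Chekuri, P\'al and Vondr\'ak \cite{ccpv}, and the case $d=0$ is essentially a combination of that argument with \cite{adsy}. Dependence through a shared random intensity, and nested versions of it, are familiar from frailty models \cite{mo,mcneil}. We use an exponential density for stability in the spirit of \cite{kv}. The lower bound hides a random partition from the algorithm, as in \cite{msv,symmetry}. The main new steps are Lemma \ref{lem:and}, which combines any number of complementary groups with arbitrary inner hierarchies, and the composable hard instance of Section \ref{sec:lower}.

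Section \ref{sec:univ} defines universal distributions and gives two negative examples. Section \ref{sec:class} states the main theorem and its applications, and Section \ref{sec:proof} proves the theorem. Section \ref{sec:lower} proves the lower bound.

\section{Universal distributions}\label{sec:univ}

All set functions in this paper are nonnegative and nondecreasing, and $p\in(0,1]^V$. Call a random set $Z$ \emph{feasible} if $\Pr(i\in Z)\le p_i$ for all $i$. We can add elements to a feasible set at random until its marginals equal $p$, and this does not lower its cost. Hence $\LP(h,p)$ is the maximum of $\E[h(Z)]$ over feasible $Z$. A feasible $Z$ is \emph{$\rho$-universal} for a class of functions if
\[
\LP(h,p)\le \rho\,\E[h(Z)]\quad\text{for every $h$ in the class.}
\]
The correlation gap of a class is the best $\rho$ for which the independent set is $\rho$-universal.

Suppose that every $f(x,\cdot)$ is in the class. Let $x_Z$ be a $\gamma$-approximate minimizer of $\E[f(x,Z)]$, and let $x_R$ solve \eqref{eq:robust}. Then
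\begin{equation}\label{eq:decision}
\LP(f(x_Z,\cdot),p)\le\rho\,\E[f(x_Z,Z)]\le\rho\gamma\,\E[f(x_R,Z)]\le\rho\gamma\,\LP(f(x_R,\cdot),p).
\end{equation}

Write $h(X\mid B)=h(B\cup X)-h(B)$. Distinct elements $i,j$ are \emph{substitutes} for $h$ if $h(i\mid B+j)\le h(i\mid B)$ for all $B\subseteq V\setminus\{i,j\}$. They are \emph{complements} if the reverse inequality always holds. A pair that never interacts is both.

\medskip
\noindent{\bf Example 1.} (\emph{The two classical distributions lose $\Omega(n)$})
Split $V$ into halves of size $m$, let $p_i=1/m^2$, and let $h(S)$ indicate that $S$ meets both halves. With probability $1/m$ pick one uniform element from each half, and otherwise pick nothing. This shows that $\LP(h,p)\ge1/m$. The independent set has expected cost at most $1/m^2$. So does the comonotone set $\{i:p_i\ge u\}$, where $u$ is uniform on $[0,1]$. \qed

\medskip
\noindent{\bf Example 2.} (\emph{An arbitrary sign pattern can force a loss of $\Omega(n^{1/4})$})
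Let $t\ge4$ be a prime power and let $V$ be the affine plane of order $q=t^2$. There are $n=t^4$ points and $n+q$ lines. Split each line into $t$ blocks of size $t$, uniformly and independently. Declare two points complements if they share a block, and substitutes otherwise. Let $h_\ell(S)$ indicate that $S$ contains a block of the line $\ell$. Every $h_\ell$ has the declared signs, and for $p_i=1/t$ we have $\LP(h_\ell,p)=1$.

Fix $S$. A line with $|S\cap\ell|\le q/2$ has $h_\ell(S)=1$ with probability at most $t2^{-t}\le2^{-t/2}$. The probability that this happens for $8n/t$ or more such lines is at most $2^{2n}2^{-4n}$. So we can choose the blocks so that it happens for fewer than $8n/t$ such lines, for every $S$. If $|S|\le n/4$, then for a uniform line the mean and variance of $|S\cap\ell|$ are at most $q/4$. Thus at most a fraction $4/q$ of the lines have $|S\cap\ell|>q/2$. Finally, a feasible $Z$ has $|Z|>n/4$ with probability at most $4/t$. The average of $\E[h_\ell(Z)]$ over the lines is therefore at most $8/t+4/q+4/t\le13/t$. \qed

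\section{A class of functions with a universal distribution}\label{sec:class}

A \emph{hierarchy} $T$ is a rooted tree with leaf set $V$ in which every internal node has at least two children and a label $\vee$ or $\wedge$. The class $\F(T)$ consists of the nondecreasing functions $h:2^V\to\R_+$ for which:
\begin{enumerate}
\item two elements whose lowest common ancestor is labelled $\vee$ are substitutes;
\item two elements whose lowest common ancestor is labelled $\wedge$ are complements.
\end{enumerate}
The class is a convex cone. A single $\vee$ node gives the nondecreasing submodular functions, and a single $\wedge$ node gives the nondecreasing supermodular functions.

A $\wedge$ node is \emph{simple} if all its children are leaves, and \emph{compound} otherwise. The \emph{depth} $d$ of $T$ is the largest number of compound nodes on a path from the root to a leaf. The \emph{fan-in} $K$ is the largest number of children of a compound node, with $K=2$ if there is no such node. Simple nodes and $\vee$ nodes may have any number of children. Example 1 has $d=1$ and $K=2$. Put
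\[
\alpha=\bigl(21\ln K\cdot\ln(en)\bigr)^d .
\]

\begin{theorem}\label{th:main}
For every hierarchy $T$ and every $p$ there is a feasible random set $Z$, depending only on $T$ and $p$, such that
\[
\E[h(Z)]\ \ge\ (1-e^{-1/\alpha})\,\LP(h,p)\ \ge\ \frac{\LP(h,p)}{1+\alpha}\qquad\text{for all }h\in\F(T).
\]
For fixed $d$, the set $Z$ can be sampled with an expected number of real operations that is polynomial in $n$ and $\log(1/\min_i p_i)$.
\end{theorem}

Together with \eqref{eq:decision}, this gives the following.

\begin{corollary}
Suppose that $f(x,\cdot)\in\F(T)$ for all $x\in C$. Then a $\gamma$-approximate solution of $\min_{x\in C}\E[f(x,Z)]$ is a $\gamma/(1-e^{-1/\alpha})$-approximate solution of \eqref{eq:robust}.
\end{corollary}

We describe some applications before giving the proof.

\subsection{Costs of depth zero}
Let $A_1,A_2,\dots$ partition $V$. The set cover example of \cite{adsy} has second-stage cost $\max_k|(S\setminus B(x))\cap A_k|$, where $B(x)$ is covered in the first stage. Elements of one part are complements, and elements of different parts are substitutes. The hierarchy is a $\vee$ node above simple nodes, so $d=0$ and the factor is $e/(e-1)$. The flow example and the submodular example of \cite{adsy} also have depth zero.

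\subsection{Series-parallel systems}
Consider a project whose activities are composed in series and in parallel. Activity $i$ takes time $a_i+b_i\one\{i\in S\}$, with $a_i,b_i\ge0$. The cost is a nonnegative, nondecreasing convex function of the completion time. Label the series nodes of the decomposition tree $\wedge$ and the parallel nodes $\vee$. With all other durations fixed, the cost is a nondecreasing convex function of the duration of any one node. A convex function of a sum has increasing differences, and a nondecreasing function of a maximum has decreasing differences. So the cost is in $\F(T)$. The same holds for the total cost of any number of projects on this tree, each with its own durations and penalty, all of which may depend on $x$.

Likewise, the indicator of the top event of a fault tree with AND and OR gates and distinct leaves is in $\F(T)$. So is a weighted sum of such indicators, each with some leaves fixed to $0$ or $1$. Related sign rules for network flows appear in \cite{gp}.

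\subsection{Risk-averse objectives}
A convex function of a member of $\F(T)$ need not belong to $\F(T)$. One more logarithmic factor, and a constant rescaling of the cost, cover all such objectives.

\begin{corollary}\label{cor:risk}
There is a feasible $Z'$, depending only on $T$ and $p$, such that
\[
\E\bigl[u(h(X)/12)\bigr]\le\alpha\ln(en)\;\E\bigl[u(h(Z'))\bigr]
\]
for every $h\in\F(T)$, every feasible $X$, and every nondecreasing convex $u:\R_+\to\R_+$.
\end{corollary}

For example, $Z'$ approximates the worst-case $L_r$ norm of the cost within $12(\alpha\ln(en))^{1/r}$, for all $r\ge1$ at once. The proof uses the construction of Section \ref{sec:proof} and is in Appendix \ref{app:risk}.

\subsection{Welfare maximization}
Suppose that the goods $V$ are to be divided among players who share a valuation $h\in\F(T)$. Define the \emph{width} of a leaf to be $1$, the width of a $\vee$ node to be the largest width of a child, and the width of a $\wedge$ node to be the sum of the widths of its children. Let $w$ be the width of the root.

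\begin{corollary}\label{cor:welfare}
There is a randomized allocation that never queries $h$ and has expected welfare at least $\mathrm{OPT}/(4w(1+\alpha))$.
\end{corollary}

The width can be constant even when every good has $\Omega(n)$ complements. The proof is in Appendix \ref{app:welfare}.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We work up the tree with finite measures on sets, and convert to a probability distribution only at the root. At a $\vee$ node we add the measures of the children. At a compound node we let sets arrive from the children at Poisson times, and take their union up to a common time $t$ drawn from the measure $dt/t^2$. Lemma \ref{lem:and} shows that this one shared number can replace all dependence among the children.

For a node $v$, let $T_v$ be its subtree and $V_v$ its set of leaves. A finite measure $\nu$ on subsets of $V_v$ \emph{dominates at $v$} if
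\[
\E[g(X)]\le\int g\,d\nu
\]
for all feasible $X\subseteq V_v$ and all $g\in\F(T_v)$ with $g(\emptyset)=0$. It has \emph{load} at most $a$ if $\nu\{Q:i\in Q\}\le ap_i$ for all $i$. Taking $g(Q)=\one\{i\in Q\}$ shows that a dominating measure has $\nu\{Q:i\in Q\}\ge p_i>0$.

\begin{property}\label{p:closed}
If $h\in\F(T)$ and $A,B\subseteq V$, then the function $Q\mapsto h(Q\cap A\mid B)$ on subsets of $V_v$ is in $\F(T_v)$ and vanishes at $\emptyset$.
\end{property}

Indeed, each of its first and second differences is zero or is a difference of $h$ in the same elements.

\begin{property}\label{p:sets}
Let $X$ and $Y$ be disjoint. If all pairs in $X\times Y$ are complements, then $h(X\mid B\cup Y)\ge h(X\mid B)$ for every $B$. If all are substitutes, the reverse inequality holds.
\end{property}

This follows by adding the elements of $X$ and $Y$ one at a time.

\paragraph{The growth process.}
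For $t>0$ let $A_t=\{i: ntp_i\ge1\}$ be the set of \emph{active} elements. Given $\nu$, take a Poisson process of pairs $(t,Q)$ with intensity $dt\times\nu$. The \emph{growth process} of $\nu$ starts from $R(0)=\emptyset$, and an arrival $(t,Q)$ adds $Q\cap A_t$ to it.

\begin{property}\label{p:load}
If $\nu$ has load at most $a$, where $a\ge1$, then $\int_0^\infty\Pr(i\in R(t))\,t^{-2}dt\le ap_i\ln(en)$. This remains true if $R(t)$ is replaced by $V_v$ for $t\ge1/\min_jp_j$.
\end{property}

The probability is zero for $t<1/(np_i)$. Bound it by $ap_it$ from there to $t=1/p_i$, and by $1$ afterwards. The integral is then at most $ap_i\ln n+p_i$.

\begin{property}\label{p:start}
Let $t_0(X)=\max_{i\in X}1/(np_i)$, with $t_0(\emptyset)=0$. If $X$ is feasible, then $\Pr(t_0(X)\ge t)\le1/t$ for all $t>0$.
\end{property}

This is a union bound over the elements with $p_i\le1/(nt)$. Note that $X\subseteq A_t$ for $t\ge t_0(X)$.

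\begin{lemma}\label{lem:and}
Let $v$ be a $\wedge$ node with $K\ge2$ children, and let $\nu_1,\dots,\nu_K$ dominate at the children. Let $R$ be the growth process of $\nu_1+\dots+\nu_K$. For every feasible $X\subseteq V_v$ and every $g\in\F(T_v)$ with $g(\emptyset)=0$,
\[
\E[g(X)]\le21\ln K\int_0^\infty\E[g(R(t))]\,\frac{dt}{t^2}.
\]
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_K$ be the leaf sets of the children. Then $R$ is the union of independent growth processes $R_k\subseteq V_k$, which we take independent of $X$. Put
\[
H(t)=\E[g(R(t))],\qquad G=\int_0^\infty H(t)\,\frac{dt}{t^2}=\int_{\R}e^{-s}H(e^s)\,ds .
\]
We give each child its own clock. For $y\in\R^K$ let $R_y=\bigcup_kR_k(e^{y_k})$, and for a fixed set $Y\subseteq V_v$ define
\[
\Psi(y)=\E[g(R_y)],\qquad D_Y(y)=\E[g(Y\mid R_y)],\qquad m_{Y,k}(y)=\E[g(Y\cap V_k\mid R_y)].
\]
Each $R_k$ is a finite Markov chain with piecewise constant rates. So these functions are finite sums of products of locally Lipschitz, piecewise smooth functions of one variable. This justifies the differentiation and integration by parts below. Inequalities between derivatives are meant almost everywhere.

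We use two inequalities. First,
\[
D_Y(y)-m_{Y,k}(y)=\E\bigl[g\bigl(Y\setminus V_k\mid R_y\cup(Y\cap V_k)\bigr)\bigr],
\]
which is nondecreasing in $y_k$ by Property \ref{p:sets}. Hence
\begin{equation}\label{eq:first}
-\partial_kD_Y\le-\partial_km_{Y,k}.
\end{equation}
Second, with $t=e^{y_k}$ we have $\partial_k\Psi(y)=t\,\E\int g(Q\cap A_t\mid R_y)\,d\nu_k(Q)$. By Property \ref{p:closed} we can apply domination for each value of $R_y$. This gives $\partial_k\Psi(y)\ge t\,\E[g(X\cap V_k\cap A_t\mid R_y)]$, and therefore
\begin{equation}\label{eq:second}
\E_X\bigl[m_{X,k}(y)\,\one\{t_0(X)\le e^{y_k}\}\bigr]\le e^{-y_k}\,\partial_k\Psi(y).
\end{equation}

Next we perturb the clocks. Let $\lambda=3\ln K$, and let $\xi_1,\dots,\xi_K$ be independent with density
\[
\varphi(u)=c\,(e^{\lambda u}-1)\ \text{ on }[0,1],\qquad c=\frac{\lambda}{K^3-1-\lambda}.
\]
Since $K^3-1\ge3(K+1)\ln K$ for $K\ge2$, we have $c\le1/K$. Thus
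\begin{equation}\label{eq:phi}
\varphi(0)=0,\qquad \varphi'=\lambda(\varphi+c)\le\lambda(\varphi+1/K).
\end{equation}
For $s\in\R$ write $s+\xi$ for the vector with entries $s+\xi_k$. Put $\overline\Psi(s)=\E[\Psi(s+\xi)]$ and $\overline D_Y(s)=\E[D_Y(s+\xi)]$. Monotonicity gives $\Psi(s+\xi)\le H(e^{s+1})$.

Apply \eqref{eq:first} and integrate by parts in $\xi_k$. The boundary term at $0$ vanishes, and the one at $1$ is nonpositive because $m_{Y,k}\ge0$. With $\E_{-k}$ denoting expectation over the other $\xi_j$, \eqref{eq:phi} gives
\begin{equation}\label{eq:parts}
-\overline D_Y'(s)\le-\sum_k\E[\partial_km_{Y,k}(s+\xi)]
\le\lambda\sum_k\E_{-k}\int_0^1m_{Y,k}(s+\xi)\Bigl(\varphi(\xi_k)+\frac1K\Bigr)d\xi_k .
\end{equation}
Set $Y=X$, multiply by $\one\{t_0(X)\le e^s\}$, and average over $X$. Since $\xi_k\ge0$, inequality \eqref{eq:second} yields
\begin{equation}\label{eq:rate}
\begin{aligned}
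\E_X\bigl[-\overline D_X'(s)\,\one\{t_0(X)\le e^s\}\bigr]
&\le\lambda e^{-s}\sum_k\E_{-k}\int_0^1\partial_k\Psi(s+\xi)\Bigl(\varphi(\xi_k)+\frac1K\Bigr)d\xi_k\\
&\le\lambda e^{-s}\bigl(\overline\Psi'(s)+H(e^{s+1})\bigr).
\end{aligned}
\end{equation}
In the last step the terms with $\varphi$ add up to $\overline\Psi'(s)$, and each of the other $K$ terms is at most $H(e^{s+1})/K$.

Every element eventually enters $R$, so $\overline D_Y(s)\to0$ as $s\to\infty$. For $Y\ne\emptyset$ and $s_0=\ln t_0(Y)$, monotonicity gives
\[
g(Y)\le\overline\Psi(s_0)+\overline D_Y(s_0)\le H(e\,t_0(Y))-\int_{s_0}^\infty\overline D_Y'(s)\,ds .
\]
The empty set contributes nothing. We average over $Y=X$ and use \eqref{eq:rate} to get
\[
\E[g(X)]\le\E[H(e\,t_0(X))]+\lambda\int_{\R}e^{-s}\bigl(\overline\Psi'(s)+H(e^{s+1})\bigr)ds .
\]
Since $H$ is nondecreasing and vanishes near $0$, Property \ref{p:start} bounds the first term by $\int_0^\infty H(et)\,t^{-2}dt=eG$. The function $\overline\Psi$ is bounded and vanishes for all sufficiently negative $s$. Hence
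\[
\int_{\R}e^{-s}\,\overline\Psi'(s)\,ds=\int_{\R}e^{-s}\,\overline\Psi(s)\,ds\le\int_{\R}e^{-s}H(e^{s+1})\,ds=eG .
\]
Altogether $\E[g(X)]\le e(1+6\ln K)\,G\le21\ln K\cdot G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We define a dominating measure $\nu_v$ at each node. Write $p_{\min}=\min_ip_i$.
\begin{itemize}
\item At a leaf $i$, put mass $p_i$ on $\{i\}$. This dominates with load $1$.

\item At a simple node, take the law of $\{i\in V_v:p_i\ge u\}$ for uniform $u\in[0,1]$. Among distributions with marginals $p$, this one maximizes the expectation of every supermodular function \cite[Lemma 2]{adsy}. So it dominates with load $1$.

\item At a $\vee$ node, add the measures of the children. Property \ref{p:sets} gives $g(X)\le\sum_kg(X\cap V_k)$ when $g(\emptyset)=0$, so the sum dominates. Its load is the largest load of a child.

\item At a compound node, let $R$ be the growth process of the sum of the children's measures. Let $\widetilde R(t)=R(t)$ for $t<1/p_{\min}$ and $\widetilde R(t)=V_v$ otherwise. Put
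\[
\nu_v=21\ln K\int_{1/n}^\infty\mathrm{Law}(\widetilde R(t))\,\frac{dt}{t^2}.
\]
This dominates by Lemma \ref{lem:and}, since $R(t)\subseteq\widetilde R(t)$ and $R(t)=\emptyset$ for $t<1/n$. By Property \ref{p:load}, the load grows by a factor of at most $21\ln K\ln(en)$.
\end{itemize}
The measure $\nu$ at the root thus has load at most $\alpha$.

Let $Z(t)$ be the union of all sets that arrive by time $t$ in a Poisson process with intensity $dt\times\nu$, with no restriction to active elements. Put $Z=Z(1/\alpha)$. Then $\Pr(i\in Z)\le\nu\{Q:i\in Q\}/\alpha\le p_i$, so $Z$ is feasible. Let $X$ attain $\LP(h,p)$ and be independent of the process. Domination, applied to $h(\cdot\mid Z(t))$, gives
\[
\frac{d}{dt}\E[h(Z(t))]=\E\int h(Q\mid Z(t))\,d\nu(Q)\ge\E[h(X\mid Z(t))]\ge\LP(h,p)-\E[h(Z(t))].
\]
Therefore $\E[h(Z(t))]\ge(1-e^{-t})\LP(h,p)$. The second inequality of the theorem follows from $e^{1/\alpha}\ge1+1/\alpha$.

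To sample $Z$, follow the definitions recursively. At a compound node, arrivals occur at rate $21n\ln K$. Each arrival draws $t$ with density $1/(nt^2)$ on $[1/n,\infty)$, and simulates the children for time $t$ only if $t<1/p_{\min}$. Let $W_v$ be the expected total number of arrivals generated in the recursion per unit of time at $v$. At a compound node,
\[
W_v\le21\ln K\Bigl(n+\ln(n/p_{\min})\sum_{v'\text{ child of }v}W_{v'}\Bigr).
\]
At $\vee$ nodes the values add, and at leaves and simple nodes they are at most $1$. For fixed $d$ this gives a polynomial bound.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

We now allow an algorithm to know $T$ and $p$ and also to evaluate the cost on sets of its choice.

\begin{theorem}\label{th:lower}
For every $d\ge1$ there is $c_d>0$ such that the following holds for all sufficiently large $n$ and all $2\le K\le n$. There are a hierarchy $T$ with at most $n$ leaves, depth $d$ and fan-in at most $K$, and marginals $p$, such that, with $\rho=c_d(\ln n\ln K)^d$:
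\begin{enumerate}
\item No randomized algorithm with at most $\exp(n^{c_d})$ value queries estimates $\LP(h,p)$ within a factor $\rho$ with probability $2/3$ for every $h\in\F(T)$.
\item The same holds for finding a $\rho$-approximate solution of \eqref{eq:robust} with costs in $\F(T)$, even if $|C|=2$.
\item No feasible random set is $\rho$-universal for $\F(T)$.
\end{enumerate}
\end{theorem}

Here an estimate within a factor $\rho$ is a number in $[\LP/\rho,\LP]$. We first build a function that forces a loss of $\Omega(\log n\log K)$ at one compound node, and then compose it with itself.

Let $M$ be a sufficiently large integer, let $2\le K\le2^M$, and put
\[
\sigma=4^M,\qquad N=\sigma^8,\qquad\delta=2\sigma/N .
\]
For a nonnegative $K\times N$ matrix $x$, let $s_k$ be the sum of row $k$, and let $\bar s=\frac1K\sum_ks_k$. Call $x$ \emph{balanced} if $x_{kc}\le\delta$ for all $c$ and all $k$ with $s_k<\sigma$. The matrix $\bar x$ with $\bar x_{kc}=s_k/N$ is always balanced.

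\begin{lemma}\label{lem:gadget}
There is a continuous, piecewise smooth, nondecreasing function $\Phi:\R_+^{K\times N}\to[0,2^{M+1}]$ with the following properties, where $C_0$ is an absolute constant.
\begin{enumerate}
\item[(a)] The right derivative of $\Phi$ in $x_{kc}$ is nonincreasing in the entries of row $k$ and nondecreasing in all other entries.
\item[(b)] If all entries of some column are at least $1$, then $\Phi(x)\ge M/2$. Also $\Phi(0)\le8M\sigma^{-4}$.
\item[(c)] If $x$ is balanced, then $\Phi(x)=\Phi(\bar x)$.
\item[(d)] $\Phi(\bar x)-\Phi(0)\le C_0\,\bar s/\ln K$ for all $x$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:gadget}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take the largest $M$ with $\sigma^{18d}\le n$, and replace $K$ by $\min(K,2^M)$. Then $M=\Theta_d(\log n)$, and $\ln K$ changes by a factor $O_d(1)$. Put
\[
q=M/2^{M+3},\qquad\beta=\lceil2N/q\rceil\le\sigma^9 .
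\]

\emph{Gates.} A gate has $K$ rows of $N\beta$ binary inputs. Each row is secretly split into $N$ numbered clusters of size $\beta$, uniformly at random. Let $x_{kc}$ be the number of ones in cluster $c$ of row $k$, divided by $N$. A \emph{true} gate outputs $1$ with probability $(\Phi(x)-\Phi(0))/2^{M+1}$. A \emph{null} gate does the same with $\bar x$ in place of $x$, so it ignores the clusters.

Form a complete tree of gates with $d$ layers, with independent clusters and coins at all gates. The inputs of the bottom layer are the elements of $V$, and there are $(KN\beta)^d\le n$ of them. Given $S$, the inputs in $S$ are independently $1$ with probability $q$, and the others are $0$. For fixed clusters, let $g(S)$ be the probability that the top output is $1$ when all gates are true. Define $g_0(S)$ in the same way with null gates. In the hierarchy $T$, each gate is a $\wedge$ node with one $\vee$ child for each row. Let $p_i=N^{-d}$.

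By (a), the output probability of either kind of gate is nondecreasing in its inputs. Inputs in one row are substitutes, and inputs in different rows are complements. The inputs of a gate are independent, so its output probability is a multilinear function $P$ of their probabilities. For two elements below the same input, a second difference at the gate is the second difference at that input times a nonnegative partial derivative of $P$. For elements below different inputs, it is a mixed derivative of $P$ times two nonnegative first differences. By induction, $g,g_0\in\F(T)$.

\emph{The true function has a large worst case.} Choose a uniform column at the top gate, and select all inputs in its $K$ clusters. Repeat this independently at the gate below each selected input. The set $X$ of selected elements has marginals $p$.

We claim that $g(X)\ge q$ for every outcome $X$. Suppose that each selected input of a gate is $1$ with probability at least $q$. By a Chernoff bound, all $K$ selected clusters contain at least $N$ ones, except with probability $Ke^{-N/4}$. By (b), the output is $1$ with probability at least
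\[
(1-Ke^{-N/4})\,\frac{M/2-8M\sigma^{-4}}{2^{M+1}}\ge q .
\]
The claim follows by induction, and so $\LP(g,p)\ge q$.

\emph{The null function has a small worst case.} At any gate, $\bar s$ is the number of ones among the inputs divided by $KN$. Let $\eta=12C_0/(M\ln K)$. By (d) and $\beta\le3N/q$, the output probability of a null gate is at most $\eta/(K\beta)$ times the sum of its input probabilities. Hence $g_0(S)\le q\eta^d|S|/(K\beta)^d$. A feasible set has expected size at most $(K\beta)^d$, so $\LP(g_0,p)\le q\eta^d$.

\emph{The two functions are close on each fixed set.} Fix $S$, and run the true and null circuits with the same coins. The null run is independent of the clusters. In that run, consider a row with $s_k<\sigma$. The number of ones in a given cluster is hypergeometric with mean less than $\sigma$. It exceeds $\delta N=2\sigma$ with probability at most $e^{-\sigma/3}$, since the Chernoff bound also holds for sampling without replacement \cite{hoeffding}. There are at most $n$ clusters in all. If every gate of the null run sees a balanced matrix, the two runs agree by (c). So the expectation of $|g(S)-g_0(S)|$ over the clusters is at most $ne^{-\sigma/3}$. With $\tau=e^{-\sigma/6}$, Markov's inequality gives
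\begin{equation}\label{eq:close}
\Pr\bigl(|g(S)-g_0(S)|>\tau\bigr)\le n\tau .
\end{equation}

\emph{Exact agreement.} An exact oracle could reveal even small differences, so we remove them. Let $g'(S)=g_0(S)$ if $|g(S)-g_0(S)|\le\tau$, and $g'(S)=g(S)$ otherwise. Then $|g'-g|\le\tau$ everywhere. Let $\epsilon_{ij}$ be $+1$ if the lowest common ancestor of $i$ and $j$ is labelled $\wedge$, and $-1$ otherwise. Put
\[
r(S)=n|S|+\sum_{\{i,j\}\subseteq S}\epsilon_{ij},\qquad h=g'+4\tau r,\qquad h_0=g_0+4\tau r .
\]
The first differences of $r$ are at least $1$, and its second differences are $\epsilon_{ij}$. The first and second differences of $g'$ are within $4\tau$ of those of $g$. Thus $h,h_0\in\F(T)$. Since $0\le r\le2n^2$ and $\tau=\exp(-n^{\Omega_d(1)})$,
\[
\frac{\LP(h,p)}{\LP(h_0,p)}\ge\frac{q-\tau}{q\eta^d+8\tau n^2}=\Omega_d\bigl((\ln n\ln K)^d\bigr).
\]

Fix the coins of an algorithm and run it on $h_0$. Its queries do not depend on the clusters. By \eqref{eq:close}, if $c_d$ is small enough then $h$ gives the same answers to all of them with probability $1-o(1)$. This proves the first statement. For the second, let the two decisions have costs $h$ and $h_0$ in random order. With probability $1-o(1)$ the algorithm behaves as it does on $(h_0,h_0)$, so it chooses the cost $h$ with probability at least $1/2-o(1)$. For the third, fix a feasible $Z$. By \eqref{eq:close}, the average of $\E[h(Z)]$ over the clusters is at most $\LP(h_0,p)+n\tau$, so some choice of clusters attains this bound.
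\end{proof}

Theorems \ref{th:main} and \ref{th:lower} match up to a factor that depends only on $d$. We have not determined that dependence. The lower bound concerns value oracles, and particular explicitly given costs may admit better algorithms.

\begin{thebibliography}{99}\small
\bibitem{adsy} S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Correlation robust stochastic optimization. \emph{SODA}, 2010. arXiv:0902.1792.
\bibitem{poc} S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. \emph{Oper. Res.} 60, 2012.
\bibitem{ab} J. Altschuler and E. Boix-Adser\`a. Polynomial-time algorithms for multimarginal optimal transport problems with structure. \emph{Math. Program.} 199, 2023.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. \emph{IPCO}, 2007.
\bibitem{cl} C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662.
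\bibitem{cvz} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{ctz} W. Chen, S.-H. Teng and H. Zhang. Capturing complementarity in set functions by going beyond submodularity/subadditivity. arXiv:1805.04436.
\bibitem{mph} U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. arXiv:1408.1211.
\bibitem{gp} D. Gale and T. Politof. Substitutes and complements in network flow problems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{kv} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 2005.
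\bibitem{mo} A. Marshall and I. Olkin. Families of multivariate distributions. \emph{J. Amer. Statist. Assoc.} 83, 1988.
\bibitem{mcneil} A. McNeil. Sampling nested Archimedean copulas. \emph{J. Stat. Comput. Simul.} 78, 2008.
\bibitem{mn} I. Meilijson and A. N\'adas. Convex majorization with an application to the length of critical paths. \emph{J. Appl. Probab.} 16, 1979.
\bibitem{msv} V. Mirrokni, M. Schapira and J. Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. \emph{EC}, 2008.
\bibitem{scarf} H. Scarf. A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}, 1958.
\bibitem{sy} N. Sun and Z. Yang. Equilibria and indivisibilities: gross substitutes and complements. \emph{Econometrica} 74, 2006.
\bibitem{symmetry} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42, 2013.
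\bibitem{yan} Q. Yan. Mechanism design via correlation gap. \emph{SODA}, 2011.
\end{thebibliography}

\appendix

\section{Proof of Corollary \ref{cor:risk}}\label{app:risk}

Let $R$ be the growth process of the root measure $\nu$, independent of $X$, and put $H(t)=\E[h(R(t))]$. Let $\Lambda$ be independent of both, with density $t^{-2}$ on $[1,\infty)$.

Fix $a\ge0$, and suppose that the event $\mathcal E=\{h(X)>12a\}$ has probability $\varepsilon>0$. Put $t_j=2^j/\varepsilon$ for $j\ge0$. Let $\mathcal E_j$ be the part of $\mathcal E$ on which $j$ is the least index with $X\subseteq A_{t_j}$. Then $\Pr(\mathcal E_j)\le2/t_j$. This is clear for $j=0$ and follows from Property \ref{p:start} for $j\ge1$. For almost every $t\ge t_j$, domination gives
\[
H'(t)\ge\E[h(X\cap A_t\mid R(t))]\ge\E[h(X)\one_{\mathcal E_j}]-\frac2{t_j}H(t).
\]
Integrating over $[t_j,2t_j]$, we get
\[
\E[h(X)\one_{\mathcal E_j}]\le\frac{3H(2t_j)}{t_j}\le12\int_{2t_j}^{4t_j}H(t)\,\frac{dt}{t^2}.
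\]
We sum over $j$ and use $\int_{1/\varepsilon}^\infty t^{-2}dt=\varepsilon$ to obtain
\[
\E[(h(X)/12-a)^+]=\tfrac1{12}\E[h(X)\one_{\mathcal E}]-a\varepsilon
\le\int_{1/\varepsilon}^\infty(H(t)-a)\,\frac{dt}{t^2}\le\E[(h(R(\Lambda))-a)^+].
\]
The inequality between the outer terms is trivial if $\varepsilon=0$.

On the finitely many values involved, $u$ equals $u(0)$ plus a nonnegative combination of functions $(\cdot-a)^+$ with $a\ge0$. Hence $\E[u(h(X)/12)]\le\E[u(h(R(\Lambda)))]$. Let $Z'=R(\Lambda)$ with probability $1/(\alpha\ln(en))$, and $Z'=\emptyset$ otherwise. This set is feasible by Property \ref{p:load}, and the corollary follows because $u\ge0$. \qed

\section{Proof of Corollary \ref{cor:welfare}}\label{app:welfare}

Let $g\in\F(T)$ with $g(\emptyset)=0$, let $S$ be fixed, and let $Y\subseteq S$ be random with marginals at most $\varepsilon$. We claim that
\begin{equation}\label{eq:delete}
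\E[g(S\setminus Y)]\ge(1-w\varepsilon)\,g(S).
\end{equation}
We use induction on the tree. The claim is clear for a leaf. Let $S_k$ and $Y_k$ be the parts of $S$ and $Y$ below the $k$th child of the root, and let $w_k$ be the width of that child.

If the root is labelled $\vee$, Property \ref{p:sets} gives $g(S\setminus Y)\ge\sum_kg(S_k\setminus Y\mid S_1\cup\dots\cup S_{k-1})$. We apply the induction hypothesis to each term and telescope. If the root is labelled $\wedge$, Property \ref{p:sets} gives $g(S)-g(S\setminus Y)\le\sum_k\bigl(g(S)-g(S\setminus Y_k)\bigr)$. The induction hypothesis for $g(\cdot\mid S\setminus S_k)$ bounds the mean of the $k$th term by $w_k\varepsilon g(S)$. This proves \eqref{eq:delete}. It also holds for $h$, because $h(\emptyset)\ge0$.

Let there be $m$ players, and set $p_i=1/(2wm)$. A uniformly chosen bundle of an optimal allocation, kept with probability $1/(2w)$, is feasible. Hence $\mathrm{OPT}\le2wm\,\LP(h,p)$. Each player draws an independent copy of $Z$ and receives the goods that nobody else drew. Given a player's draw, each of its goods is lost with probability at most $1/(2w)$. By \eqref{eq:delete} and Theorem \ref{th:main}, the expected welfare is at least $m\,\LP(h,p)/(2(1+\alpha))$. \qed

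\section{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}

We define $\Phi$ from the probability that a random procedure removes all $K$ rows.

\paragraph{Construction.}
For $z\ge0$ let
\[
\pi_0(z)=\min\{1,\ K\delta+(z-\delta)^+\},\qquad
\pi_1(z)=\min\{1,\ K\min(z,\delta)+(z-\delta)^+\}.
\]
Both functions are nondecreasing, and $\pi_1\le\pi_0$. For each column $c$ define a random set $I_c\subseteq[K]$ as follows. Choose a uniform row $v$. Then independently include $v$ with probability $\pi_1(x_{vc})$ and each $k\ne v$ with probability $\pi_0(x_{kc})$.

Let $F=\{k:s_k<\sigma\}$ and $b=(K-1)\delta(N-3K^2\sigma)$. For nonempty $I\subseteq F$ put
\[
\omega_I=\sum_c\Pr(I_c\cap F=I)-b\,\one\{|I|=1\}.
\]
These numbers are nonnegative. Indeed, the cases with $v\ne k$ give
\[
\Pr(I_c\cap F=\{k\})\ge(K-1)\delta\Bigl(1-\sum_{l\in F}\pi_0(x_{lc})\Bigr),
\]
and $\sum_c\pi_0(x_{lc})\le NK\delta+\sigma\le3K\sigma$ for $l\in F$.

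For $\theta\in\{2^{-1},\dots,2^{-M}\}$ define a random set $U$. Start from $F$. Remove all of $I$ with probability $1-e^{-\theta\omega_I}$, for each $I$, and remove each $k$ with probability $s_k/\sigma$. All these choices are independent. Put
\[
\Phi_\theta(x)=\Pr(U=\emptyset)/\theta,\qquad\Phi=\sum_\theta\Phi_\theta\le2^{M+1}.
\]
For every $J\subseteq[K]$,
\begin{equation}\label{eq:incl}
\Pr(J\subseteq U)=\prod_{k\in J}(1-s_k/\sigma)^+\cdot
\exp\Bigl(\theta b|J|-\theta\sum_c\Pr(I_c\cap J\ne\emptyset)\Bigr).
\end{equation}
These numbers determine the law of $U$ by inclusion and exclusion. So that law is continuous and piecewise smooth in $x$, and the law of $U-k$ does not depend on row $k$.

\paragraph{Proof of monotonicity and (a).}
Write $\partial$ for the right derivative in $x_{kc}$. If $s_k\ge\sigma$, then $\partial\Phi_\theta=0$. Suppose that $s_k<\sigma$. Define a nonnegative measure on subsets of $[K]-k$ by
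\[
\mu=\frac1K\sum_v\pi'_{\one\{v=k\}}(x_{kc})\;\mathrm{Law}(I_c-k\mid v).
\]
For every function $\chi$ on subsets of $[K]$,
\begin{equation}\label{eq:gen}
\partial\,\E[\chi(U)]=\frac{\E[\chi(U-k)-\chi(U)]}{\sigma-s_k}
+\theta\int\E\bigl[\chi((U\setminus I)-k)-\chi(U\setminus I)\bigr]\,d\mu(I).
\end{equation}
It is enough to check this for the basis functions $\chi(U)=\one\{J\subseteq U\}$. If $k\notin J$, both sides vanish. If $k\in J$, it follows from \eqref{eq:incl} and the identity $\partial\Pr(I_c\cap J\ne\emptyset)=\mu\{I:I\cap J=\emptyset\}$.

For $W\ni k$, \eqref{eq:gen} gives $\partial\Pr(U=W)\le-\Pr(U=W)/(\sigma-s_k)$. So both $\Pr(U=W)$ and $\Pr(U=W)/(\sigma-s_k)$ are nonincreasing in row $k$. Since the law of $U-k$ is fixed, raising row $k$ only moves probability from sets $W\ni k$ to $W-k$. The same statement holds for every row.

Taking $\chi(U)=\one\{U=\emptyset\}$ in \eqref{eq:gen} gives
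\begin{equation}\label{eq:deriv}
\partial\Phi_\theta=\frac{\Pr(U=\{k\})}{\theta(\sigma-s_k)}+\sum_{W\ni k}\Pr(U=W)\,\zeta(W-k)\ \ge0,
\end{equation}
where
\[
\zeta(J)=\mu\{I:I\supseteq J\}=\frac1K\sum_v\pi'_{\one\{v=k\}}(x_{kc})\prod_{l\in J}\pi_{\one\{v=l\}}(x_{lc}).
\]
The function $\zeta$ is nonincreasing in $J$ and nondecreasing in the rows other than $k$. It is also nonincreasing in $x_{kc}$. To see this, note that the pair $(\pi_0',\pi_1')$ takes the values $(0,K)$, $(1,1)$ and $(0,0)$ in turn. In the first range $\zeta(J)=\prod_{l\in J}\pi_0(x_{lc})$. In the second range it is no larger, because $\pi_1\le\pi_0$. In the third it is zero.

It follows that \eqref{eq:deriv} is nonincreasing in row $k$. Raising a row $l\ne k$ does not decrease $\zeta$, and it moves probability from $W+l$ to $W$. Neither change decreases \eqref{eq:deriv}. This proves (a).

\paragraph{Proof of (c).}
Let $x$ be balanced, let $J\subseteq F$, and fix $c$. For $l\in J$ we have $\pi_0(x_{lc})=K\delta$ and $\pi_1(x_{lc})=Kx_{lc}$. Only one row uses $\pi_1$. So $\Pr(I_c\cap J\ne\emptyset)$ is an affine function of column $c$, and it is the same affine function for every $c$. Hence \eqref{eq:incl} depends only on the row sums.

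\paragraph{A bound for balanced matrices.}
Let $x$ be balanced and recall that $K\le\sqrt\sigma$. Then
\[
\sum_{|I|\ge2}\omega_I\le N\binom K2(K\delta)^2\le2\sigma^{-4}.
\]
For $k\in F$ we have $\Pr(k\in I_c)=(K-1)\delta+x_{kc}$, and so
\[
\omega_{\{k\}}\le s_k+3K^3\sigma\delta\le s_k+6\sigma^{-4}/K .
\]
Thus, apart from singleton weights of at most $s_k$, the total weight is at most $8\sigma^{-4}$. Put $\psi(s)=1-(1-s/\sigma)^+e^{-\theta s}$. We obtain, for every $J\subseteq[K]$,
\begin{equation}\label{eq:prod}
\Pr(U\cap J=\emptyset)\le\prod_{k\in J}\psi(s_k)+8\theta\sigma^{-4}.
\end{equation}
The function $\psi$ is concave, because a product of nonnegative, nonincreasing convex functions is convex. Also $\psi(s)\le2\theta s$, because $\theta\sigma\ge2$.

\paragraph{Proof of (b).}
The bound on $\Phi(0)$ follows from \eqref{eq:prod}. Suppose that all entries of column $c$ are at least $1$, so that $I_c=[K]$ surely. If $F=\emptyset$, then $U=\emptyset$. If $|F|\ge2$, then $\omega_F\ge1$. If $|F|=1$, then $\omega_F\ge1+(N-1)(K-1)\delta-b\ge1$. In each case $\Phi_\theta\ge(1-e^{-\theta})/\theta\ge1/2$, and there are $M$ values of $\theta$.

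\paragraph{Proof of (d).}
We distinguish three ranges of $\bar s$.

If $\bar s\ge\sigma/2$, then $\Phi\le2^{M+1}\le4\bar s/K$.

Suppose that $\sigma^{-2}\le\bar s<\sigma/2$. Then $1-\bar s/\sigma\ge e^{-2\bar s/\sigma}\ge e^{-\theta\bar s}$, so $\psi(\bar s)\le1-e^{-2\theta\bar s}$. The AM--GM inequality and concavity give $\prod_k\psi(s_k)\le\psi(\bar s)^K$. By \eqref{eq:prod},
\[
\Phi(\bar x)\le2\bar s\sum_{y}\frac{(1-e^{-y})^K}{y}+8M\sigma^{-4},
\]
where $y=2\theta\bar s$ runs through a geometric progression with ratio $2$. The terms with $y\ge\frac12\ln K$ sum to at most $4/\ln K$. For the other terms,
\[
(1-e^{-y})^K\le\min(y,1)^2\,e^{-(K-2)/\sqrt K},
\]
so they sum to at most $4e^{-(K-2)/\sqrt K}=O(1/\ln K)$. Finally, $8M\sigma^{-4}\le8\bar s/K$.

Suppose that $\bar s<\sigma^{-2}$. On the segment from $0$ to $\bar x$, all row sums are below $K\sigma^{-2}$ and $\zeta(J)=(K\delta)^{|J|}$. So \eqref{eq:deriv} gives $\partial\Phi_\theta\le2\Pr(U=\{k\})+K\delta$. Applying \eqref{eq:prod} to $J=\{l\}$ for some $l\ne k$, we get $\Pr(U=\{k\})\le3\theta K\sigma^{-2}$. After summing over $\theta$, every partial derivative of $\Phi$ on the segment is at most $7K\sigma^{-2}$. The entries of $\bar x$ sum to $K\bar s$. Hence $\Phi(\bar x)-\Phi(0)\le7K^2\sigma^{-2}\bar s\le7\bar s/K$. \qed

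\end{document}
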